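# Dimension reduction for conditional moments under the least favourable error distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** The central $k$th-moment subspace is defined by the first $k$ conditional moments of the response, the rest of the conditional distribution being a nuisance. We ask how many observations are needed to compute it when there are $p$ standard normal predictors and the nuisance may depend on all of them, subject only to a bound on $E(Y^{2k})$. The moment functions are held fixed as $p$ grows. The answer is governed by an integer $\ell^*$, the concealment order, which is defined by a moment problem that does not involve $p$. From $n=p^a$ observations with $a>\max(1,\ell^*/2)$, a polynomial time method recovers the subspace and its dimension, uniformly over the nuisance and without knowing the moment functions. No method succeeds if $a<1$. For $a<\ell^*/2$ we prove matching lower bounds for statistical query estimators and for tests based on $U$-statistics of low order. In location models with a bounded mean function, $\ell^*$ passes from the generative leap exponent to the leap exponent of the moment functions as the noise grows. A single nuisance direction outside the subspace can raise the exponent from 1 to an arbitrarily large value.

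*Keywords*: Central subspaces; Generative exponent; Information exponent; Least favourable distributions; Statistical queries

## 1. Introduction

A plot of the response against a few linear combinations of the predictors can show all that a regression has to say about its mean and variance functions, if the combinations are well chosen. Yin and Cook (2002) gave this idea a population basis. Their *central $k$th-moment subspace* (CKMS) is spanned by the fewest linear combinations that determine the first $k$ conditional moments of $Y$. Every other feature of the conditional distribution is a nuisance. They expected that concentrating on these moments would improve estimation, and they proposed using the covariances between the predictors and $Y,\ldots,Y^k$. Those covariances can miss directions. Behind the proposal lies a more basic question: how many observations does a feasible method need to find the whole CKMS when the nuisance is not modelled?

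We study this question for normal predictors. Definitions and earlier methods are reviewed in Section 2. In Section 3 we introduce the *concealment order* $\ell^*$, which measures how well an error distribution can hide a direction while respecting the first $k$ moments. In Section 4 we give a polynomial time method with sample size exponent $\max(1,\ell^*/2)$ and no coverage condition. We also show that the exponent cannot be lowered in two standard models of computation.

Section 5 connects $\ell^*$ with the exponents that are known for multi-index models, with three conclusions. First, the size of the error can change the power of $p$ in the sample size, and not only the constant. Second, polynomials of degree $k$ in $Y$ can be a very poor way to look for the CKMS, even though nothing beyond $k$ moments and a tail bound is assumed. Finally, directions that affect only the higher moments can make the CKMS much harder to find. Thus the answer cannot be obtained by maximizing a known exponent over the distributions of the summary plot. The proofs are in Appendix A.

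Throughout, the data are $n$ independent copies of $(\mathbf Z,Y)$ with $\mathbf Z\sim N_p(0,I)$. The span of a matrix $\gamma$ is $\mathcal S(\gamma)$, $P$ denotes an orthogonal projection and $Q=I-P$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $h_j$ for the Hermite polynomials that are orthonormal under $N(0,1)$, and $h_\alpha(\mathbf z)=\prod_i h_{\alpha_i}(z_i)$. The vector $\mathbf U$ is always $N_d(0,I)$, and $N$ is an independent standard normal variable.

## 2. The central $k$th-moment subspace

### 2.1. Definitions

The central subspace $\mathcal S_{Y|\mathbf Z}$ is the smallest subspace $\mathcal S$ with $Y\perp\!\!\!\perp\mathbf Z\mid P_{\mathcal S}\mathbf Z$ (Cook, 1998). The CKMS $\mathcal S^{(k)}_{Y|\mathbf Z}$ is the smallest $\mathcal S$ such that $E(Y^j|\mathbf Z)$, $j\le k$, are functions of $P_{\mathcal S}\mathbf Z$. For $k=1$ it is the central mean subspace of Cook and Li (2002).

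A *moment model* consists of functions $m_1,\ldots,m_k$ on $\mathbb R^d$, $d\ge1$, and a constant $b$. Let $\mathcal P_p$ be the set of all distributions of $(\mathbf Z,Y)$ such that

$$E(Y^j|\mathbf Z)=m_j(\gamma^{\mathrm T}\mathbf Z),\quad j=1,\ldots,k,\qquad E(Y^{2k})\le b, \tag{1}$$

for some $p\times d$ matrix $\gamma$ with orthonormal columns. We assume that $\mathcal P_d$ is not empty. We also assume that the model is *minimal*: the $m_j$ are not all, almost everywhere, functions of the projection on one proper subspace of $\mathbb R^d$. Then $\mathcal S^{(k)}_{Y|\mathbf Z}=\mathcal S(\gamma)$. When $k=1$, the bound in (1) says that the average error variance is at most $b-E\{m_1(\mathbf U)^2\}$.

The central subspace of a member of $\mathcal P_p$ may be all of $\mathbb R^p$. Let $\mathcal P_p^\circ$ be the subset in which $\mathcal S_{Y|\mathbf Z}=\mathcal S(\gamma)$. The model is fixed as $p\to\infty$.

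### 2.2. Estimation methods

The $\mathrm{cov}_k$ method of Yin and Cook (2002) uses the vectors $E(Y^j\mathbf Z)$. Sliced inverse regression (Li, 1991) replaces the powers by step functions. Neither is exhaustive in general. Exhaustive and semiparametrically efficient methods for conditional moments have been developed mainly for fixed $p$ (Xia *et al.*, 2002; Luo *et al.*, 2014).

For large $p$, methods that correlate $Y$ itself with functions of $\mathbf Z$ are governed by the information exponent (Ben Arous *et al.*, 2021) and its multi-index version, the leap (Abbe *et al.*, 2023; Bietti *et al.*, 2023). Transforming the response can do better (Chen and Meka, 2020). The best sample size is then described by the generative exponent (Damian *et al.*, 2024) and the generative leap (Damian *et al.*, 2025); see Latourelle-Vigeant and Misiakiewicz (2026) for spherical predictors. The generative theory gives sharp exponents. It assumes that $Y\perp\!\!\!\perp\mathbf Z\mid\gamma^{\mathrm T}\mathbf Z$ and that the distribution of $(\gamma^{\mathrm T}\mathbf Z,Y)$ is fixed, so it does not cover $\mathcal P_p$. Defilippis *et al.* (2026) studied how noise affects computational thresholds when $n$ is proportional to $p$.

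Diakonikolas *et al.* (2025) allowed adversarial errors and aimed at prediction. Under a condition on conditional moments of degree $\ell$ relative to every subspace, they obtained complexity $p^{O(\ell)}$, with a statistical query bound $p^{\Omega(\ell)}$ when such moments are absent. See also Diakonikolas *et al.* (2026).

We borrow three ideas from this literature. Growing a subspace by conditioning on the directions already found is due to Chen and Meka (2020) and to the two 2025 papers. Estimating the square of an unfolded Hermite tensor is due to Damian *et al.* (2025). Hiding a direction by matching normal moments is due to Diakonikolas *et al.* (2017). The new parts are the identification of the least favourable nuisance, the sharp exponent over $\mathcal P_p$, and the results of Section 5.

## 3. Concealment

Suppose that a method has found a subspace $\mathcal V$ of $\mathbb R^p$. The index $\gamma^{\mathrm T}\mathbf Z$ is then the sum of a part $\gamma^{\mathrm T}P_{\mathcal V}\mathbf Z$ that has been found and an independent part $\gamma^{\mathrm T}Q_{\mathcal V}\mathbf Z$ that has not. The nuisance can draw $\mathcal V$ outside the CKMS, so the covariance matrices of these parts need not be projections.

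*Definition 1.* A *splitting* of the model is a random triple $(\mathbf A,\mathbf B,Y)$ in which $\mathbf A\sim N_d(0,I-\Gamma)$ and $\mathbf B\sim N_d(0,\Gamma)$ are independent, $E(Y^j|\mathbf A,\mathbf B)=m_j(\mathbf A+\mathbf B)$ for $j\le k$, and $E(Y^{2k})\le b$. It is *$\ell$-concealing* if $\Gamma\ne0$ and

$$E\{q(\mathbf B)\mid Y,\mathbf A\}=E\{q(\mathbf B)\}\quad\text{for all polynomials }q\text{ of degree at most }\ell. \tag{2}$$

*Definition 2.* The *concealment order* $\ell^*$ is the smallest $\ell\ge1$ for which no $\ell$-concealing splitting exists. The order $\ell^\circ$ is defined in the same way, with $\Gamma$ restricted to be a projection.

For given $\Gamma$ these are linear constraints on a distribution in $2d+1$ dimensions. They do not involve $p$.

Two known exponents can be written in the same terms. The *generative leap* $\ell_{\mathrm{gen}}$ of a single distribution of $(\mathbf U,Y)$ is the smallest $\ell$ for which (2) fails for every non-zero projection $\Gamma$, where $\mathbf B=\Gamma\mathbf U$ and $\mathbf A=\mathbf U-\mathbf B$. Thus $\ell^\circ$ is the largest generative leap in $\mathcal P_d$.

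Next, say that $\Gamma$ *hides* a function $\varphi$ to order $\ell$ if $\mathrm{cov}\{\varphi(\mathbf A+\mathbf B),q(\mathbf B)\mid\mathbf A\}=0$ for all $q$ of degree at most $\ell$. The *moment leap* $\ell_{\mathrm{mom}}$ is the smallest $\ell$ such that no non-zero projection hides all of $m_1,\ldots,m_k$ to order $\ell$. For $k=d=1$ it is the information exponent, the smallest $j\ge1$ with $E\{m_1(U)h_j(U)\}\ne0$.

*Proposition 1.* In every moment model, $1\le\ell^\circ\le\ell^*\le\ell_{\mathrm{mom}}<\infty$. In every 1-concealing splitting, $\Gamma$ has an eigenvalue equal to 1. In particular, $\ell^\circ=\ell^*$ when $d=1$.

## 4. Iterated covariance methods

The method has two stages. The first uses general functions of $Y$ to find a subspace that nearly contains the CKMS, and it may collect nuisance directions on the way. The second uses powers of $Y$ to discard them.

### 4.1. Population structure

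Fix integers $\ell,t\ge1$ and a subspace $\mathcal V$. Let $\mathbf Z_1$ and $\mathbf Z_2$ be the co-ordinates of $\mathbf Z$ in orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$. Let $g_1,g_2,\ldots$ list the functions $\cos(\omega y)$ and $\sin(\omega y)$ with $\omega$ rational.

Let $\mathbf H_j(\mathbf z)$ be the symmetric tensor of order $j$ with $\langle\mathbf v^{\otimes j},\mathbf H_j(\mathbf z)\rangle=h_j(\mathbf v^{\mathrm T}\mathbf z)$ for unit vectors $\mathbf v$. We arrange it as a matrix whose rows correspond to its first index. Define

$$\mathbf T_{s\alpha j}=E\{g_s(Y)\,h_\alpha(\mathbf Z_1)\,\mathbf H_j(\mathbf Z_2)\},\qquad
\mathbf M(\mathcal V)=\sum_{s\le t}\sum_{|\alpha|\le t}\sum_{j=1}^{\ell}2^{-s}\,\mathbf T_{s\alpha j}\mathbf T_{s\alpha j}^{\mathrm T}.$$

We regard $\mathbf M(\mathcal V)$ as an operator on $\mathbb R^p$ that vanishes on $\mathcal V$. The second kernel matrix $\mathbf K(\mathcal V)$ has columns

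$$E\big[Y^j\{h_\alpha(\mathbf Z_1)\,\mathbf Z-\nabla_{\mathbf Z}h_\alpha(\mathbf Z_1)\}\big],\qquad 1\le j\le k,\quad|\alpha|\le t.$$

The columns with $\alpha=0$ form the $\mathrm{cov}_k$ kernel.

*Proposition 2.* Let $\ell\ge\ell^*$. Take any sequence of distributions from the classes $\mathcal P_p$, of subspaces $\mathcal V$ and of integers $t\to\infty$.

(a) We have $\mathrm{tr}\{\mathbf M(\mathcal V)\}\le1$. If $\mathrm{tr}\{\gamma^{\mathrm T}\mathbf M(\mathcal V)\gamma\}\to0$, then $\|Q_{\mathcal V}\gamma\|\to0$.

(b) We have $\mathcal S\{\mathbf K(\mathcal V)\}\subseteq\mathcal S^{(k)}_{Y|\mathbf Z}$. If $\|Q_{\mathcal V}\gamma\|\to0$, then the $d$th singular value of $\mathbf K(\mathcal V)$ has a positive lower limit.

For distributions from the classes $\mathcal P_p^\circ$ it is enough that $\ell\ge\ell^\circ$.

### 4.2. Methodology

Let $n=\lceil p^a\rceil$ with $a>1$. Let $\ell$ be the largest integer less than $2a$, and let $t=\lceil\log\log p\rceil$. Divide the sample into $2t+1$ blocks of equal size, discarding any remainder, and put $\mathcal V_0=\{0\}$.

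*Step 1.* For $i=1,\ldots,t$, use two new blocks to form independent sample versions $\hat{\mathbf T}$ and $\hat{\mathbf T}'$ of each matrix $\mathbf T$ in $\mathbf M(\mathcal V_{i-1})$. Obtain $\hat{\mathbf M}$ by replacing each $\mathbf T\mathbf T^{\mathrm T}$ with the symmetric part of $\hat{\mathbf T}\hat{\mathbf T}'^{\mathrm T}$. Let $\mathcal V_i$ be spanned by $\mathcal V_{i-1}$ and the $t$ leading eigenvectors of $\hat{\mathbf M}$ in $\mathcal V_{i-1}^\perp$.

*Step 2.* Use the last block to form the sample version $\hat{\mathbf K}$ of $\mathbf K(\mathcal V_t)$. Let $\hat{\mathcal S}$ be spanned by its left singular vectors with singular values above $1/t$.

The method uses none of $d$, $b$ and $m_1,\ldots,m_k$. Since $\dim(\mathcal V_i)\le t^2$, there are at most $(t^2+1)^t=p^{o(1)}$ multi-indices $\alpha$. The work is therefore polynomial in $p$ for fixed $a$ and $k$.

*Theorem 1.* Fix a moment model, and let $n=\lceil p^a\rceil$ with $a>\max(1,\ell^*/2)$. For every $\delta>0$, as $p\to\infty$,

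$$\inf_{\mathcal P_p}\Pr\big\{\dim(\hat{\mathcal S})=d,\ \ \|P_{\hat{\mathcal S}}-P_\gamma\|\le p^{\delta}(p/n)^{1/2}\big\}\to1.$$

The same holds with $\ell^\circ$ and $\mathcal P_p^\circ$ in place of $\ell^*$ and $\mathcal P_p$.

### 4.3. Lower bounds

We use two standard restrictions on computation. A *statistical query estimator* of sample size $n$ chooses functions $\phi(\mathbf Z,Y)$ with values in $[0,1]$, adaptively. For each it is told $\pi=E(\phi)$ with an arbitrary error of at most $\max[1/n,\{\pi(1-\pi)/n\}^{1/2}]$ (Feldman *et al.*, 2017).

A *statistic of order $D$* is a sum of functions, each depending on at most $D$ observations and square integrable under the null distribution (Brennan *et al.*, 2021). This covers $U$-statistics of order $D$ and polynomials of degree $D$ whose terms have finite variance.

*Theorem 2.* Fix a moment model, and let $n=\lceil p^a\rceil$ with $a>0$.

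(a) If $a<1$, every estimator has $\sup_{\mathcal P_p}\Pr(\|P_{\hat{\mathcal S}}-P_\gamma\|\ge\tfrac12)\to1$.

Suppose next that $a<\ell^*/2$, and put $D=p^{1/2-a/\ell^*}$. There are a constant $c>0$ and distributions $\mathbb P_\eta\in\mathcal P_p$, indexed by a uniformly distributed orthonormal frame $\eta$, with the following properties.

(b) For every statistical query estimator that makes at most $\exp(D/2)$ queries, there are valid answers under which $\|P_{\hat{\mathcal S}}-P_\gamma\|\ge c$ with probability tending to 1.

(c) There are a fixed co-ordinate subspace that contains the CKMS of no $\mathbb P_\eta$, and a null distribution $\mathbb P_0$ whose central subspace it does contain, such that

$$|E_\eta E_{\mathbb P_\eta}(F)-E_{\mathbb P_0}(F)|\le o(1)\,\{\mathrm{var}_{\mathbb P_0}(F)\}^{1/2}$$

uniformly over statistics $F$ of order at most $D$.

The same holds with $\ell^\circ$ and $\mathcal P_p^\circ$ in place of $\ell^*$ and $\mathcal P_p$.

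In the sense of theorems 1 and 2, the sample size exponent is $\max(1,\ell^*/2)$. It becomes $\max(1,\ell^\circ/2)$ when the CKMS is the central subspace, and one method attains both.

## 5. Connection between $\ell^*$, $\ell_{\mathrm{gen}}$ and $\ell_{\mathrm{mom}}$

### 5.1. The size of the error

Consider $Y=f(\gamma^{\mathrm T}\mathbf Z)+\sigma\varepsilon$, where the first $k$ conditional moments of $\varepsilon$ are those of $N$. Suppose that $f$ depends on all $d$ directions and that $E\{f(\mathbf U)^{2k}\}<\infty$. The *location model* is

$$m_j(\mathbf u)=E[\{f(\mathbf u)+\sigma N\}^j],\qquad b=E[\{f(\mathbf U)+2\sigma N\}^{2k}].$$

The factor 2 leaves room in the tail bound. The moment leap does not depend on $\sigma$, because $1,m_1,\ldots,m_k$ have the same span as $1,f,\ldots,f^k$. Let $\ell_{\mathrm{gen}}$ refer to $(\mathbf U,f(\mathbf U))$. Adding an independent normal error of any size leaves $\ell_{\mathrm{gen}}$ unchanged, since the normal characteristic function has no zeros. An unmodelled error behaves differently.

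*Proposition 3.* In the location model,

(a) $\ell^\circ=\ell^*=\ell_{\mathrm{gen}}$ for all sufficiently small $\sigma$, and

(b) if $f$ is bounded, $\ell^\circ=\ell^*=\ell_{\mathrm{mom}}$ for all sufficiently large $\sigma$.

For a single-index mean function, bounded or not, we can say where the changes occur.

*Proposition 4.* Let $k=d=1$, $f=m_1$ and $1\le\ell<\ell_{\mathrm{mom}}$. There is a $b_\ell\in(0,\infty]$ such that $\ell^*>\ell$ if and only if $b\ge b_\ell$. Moreover

$$\sup_q\frac{E\{f(U)^2q(U)\}}{E\{q(U)\}}\le b_\ell\le C_\ell\,E\{f(U)^2(1+|U|^\ell)\},$$

where $q$ ranges over non-zero non-negative polynomials of degree at most $\ell$, and $C_\ell$ depends only on $\ell$.

For even $\ell$, the choice $q=1+u^\ell$ shows that the two sides agree up to a factor depending only on $\ell$. Take $f=h_L$ with $L\ge3$, for which $E\{f(U)^2U^2\}=2L+1$. The sample size exponent is 1 while the permitted average error variance is below $2L$. It is $L/2$ once that variance is large enough.

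The examples use a theorem of Dvoretzky *et al.* (1951). Given probabilities $\pi_i(u)$ on a finite set of labels and finitely many integrable functions $q$, there is a non-random label $J(u)$ with $E[q(U)1\{J(U)=i\}]=E\{q(U)\pi_i(U)\}$ for all $i$ and all these $q$. Given $L$, we apply it to $q=h_0,\ldots,h_{L+1}$ and say that $J$ *realizes* $\pi$.

Let $\psi_0,\ldots,\psi_{L+1}$ be bounded functions with $E\{\psi_i(U)h_j(U)\}=\delta_{ij}$ for $i,j\le L+1$. Suitable polynomials restricted to $[-1,1]$ will do. Below, $c>0$ is small enough for the stated probabilities to be positive.

#### 5.1.1. Example 1

Fix $k$ and $L$. Let $f=J$ realize

$$\pi_i=\frac1{k+2}+c(-1)^i\binom{k+1}{i}\psi_1,\qquad i=0,\ldots,k+1.$$

Since $\sum_i(-1)^i\binom{k+1}{i}i^j=0$ for $j\le k$, we have $\ell_{\mathrm{mom}}>L$. Thus, in the location model, every polynomial of degree $k$ in $Y$ is uncorrelated with every polynomial of degree $L$ in $\mathbf Z$. However, $E[U1\{f(U)=0\}]=c$, so $\ell_{\mathrm{gen}}=1$. For small $\sigma$ the exponent is therefore 1, whatever the nuisance.

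#### 5.1.2. Example 2

Every intermediate order can occur for one mean function. Let $k=d=1$. Let $J\in\{0,\pm1,\ldots,\pm L\}$ realize $\pi_{\pm i}=1/(4L)+c\psi_i$, $1\le i\le L$, with the remaining probability at 0. Put $f=\mathrm{sgn}(J)\theta^{|J|}$, where $\theta>\max(2,4/c)$. We claim that $\ell^*=i$ when $b=E(f^2)+\theta^{2i-2}$.

Let $Y=f$ if $|J|\ge i$, and otherwise let $Y=\pm\theta^{i-1}$ with conditional mean $f$. The conditional probabilities of $Y$ are linear combinations of $1$, $f1(|J|<i)$ and $1(J=j)$ for $|j|\ge i$. All are orthogonal to $h_1,\ldots,h_{i-1}$, so $\ell^*\ge i$.

Conversely, any $Y$ in the model has $E(Y-f)^2\le\theta^{2i-2}$. The events $\{J=i\}$ and $G=\{|Y-\theta^i|<\theta^i/4\}$ then differ with probability at most $16/\theta^2$. Hence $E\{h_i(U)1_G\}\ge c-4/\theta>0$, and proposition 1 gives $\ell^*\le i$.

### 5.2. Directions outside the subspace

It is natural to suppose that directions outside the CKMS can be averaged out, so that $\ell^*=\ell^\circ$. This is false.

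*Theorem 3.* For every $L\ge1$ there is a moment model with $k=1$, $d=2$ and a bounded mean function such that $\ell^\circ=1$ and $\ell^*>L$. Concealment to order $L$ is achieved by distributions whose central subspace has dimension at most 3.

In the construction, $Y$ reveals the first index, and exact knowledge of the first index reveals the second. The nuisance arranges that the direction which is revealed is tilted slightly out of the mean subspace. Conditioning on the tilted direction reveals nothing further up to order $L$.

## 6. Discussion

### 6.1. Assumptions

The predictors are normal, with known mean and covariance. This is stronger than the linearity condition used for $\mathrm{cov}_k$. In return we need no coverage condition, no smoothness of the moment functions and no bound on the dimension of the central subspace. Proposition 2 is proved by compactness, so we have no explicit value of $p$ from which theorem 1 takes effect. The boundary $a=\max(1,\ell^*/2)$ is not treated.

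### 6.2. Scope of the lower bounds

Part (a) of theorem 2 applies to all estimators. Parts (b) and (c) apply to the stated classes and are not proofs of hardness for every polynomial time algorithm. Lattice methods can evade such bounds in some nearly noiseless problems (Song *et al.*, 2021). Our estimator works with the sample directly, and we do not claim that it can be implemented by statistical queries of the same sample size.

## Appendix A: Justifications

We use Gaussian hypercontractivity (Janson, 1997): for $s\ge2$, a scalar or vector polynomial of degree $r$ in normal variables has $L^s$-norm at most $s^{r/2}$ times its $L^2$-norm.

For $X\sim N(0,v)$ write $[X]_j=v^{j/2}h_j(X/v^{1/2})$. This is a polynomial in $X$ and $v$, so it is also defined at $v=0$. The variables $[\mathbf w^{\mathrm T}\mathbf B]_j$, with $\mathbf w\in\mathbb R^d$ and $1\le j\le\ell$, span the polynomials in $\mathbf B$ of degree at most $\ell$ and mean 0.

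### A.1. Two lemmas

*Lemma 1.* Let $\Gamma$ hide a square integrable $\varphi$ to order $\ell\ge1$. Let $\Pi$ be the projection on the eigenspace of $\Gamma$ for the eigenvalue 1. Then $\Pi$ hides $\varphi$ to order $\ell$. If $\Pi=0$, then $\varphi$ does not depend on the directions in $\mathcal S(\Gamma)$.

*Proof.* Diagonalize $\Gamma$. Write $A_i=\lambda_iX_i$ and $B_i=\mu_iW_i$, where $\lambda_i^2+\mu_i^2=1$ and the $X_i,W_i$ are independent standard normal. Put $\mathbf U=\mathbf A+\mathbf B$. If $\alpha$ is supported on $\{\lambda_i=0\}$ and $\beta$ on $\{\lambda_i>0\}$, then

$$E\{h_\alpha(\mathbf W)h_\beta(\mathbf X)\mid\mathbf U\}=\lambda^\beta h_{\alpha+\beta}(\mathbf U).$$

So $\varphi$ is orthogonal to $h_{\alpha+\beta}$ whenever $1\le|\alpha|\le\ell$, which is the first claim. Now let all the $\lambda$s be positive and let $\mu_i>0$. For every $\beta$,

$$E\{W_ih_\beta(\mathbf X)\mid\mathbf U\}=\mu_i\lambda^\beta(\beta_i+1)^{1/2}h_{\beta+e_i}(\mathbf U).$$

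Thus every Hermite coefficient of $\varphi$ that involves $u_i$ is 0. ∎

Suppose that (2) holds and that $Y\perp\!\!\!\perp(\mathbf A,\mathbf B)\mid\mathbf U$. Applying lemma 1 to $\varphi=E\{g(Y)|\mathbf U\}$ for bounded $g$ shows that

$$((I-\Pi)\mathbf U,\ \Pi\mathbf U,\ Y)\ \text{ also satisfies (2).} \tag{3}$$

*Lemma 2.* Take a sequence of triples with $\mathbf A\sim N_d(0,I-\Gamma)$ and $\mathbf B\sim N_d(0,\Gamma)$ independent and $E(Y^{2k})$ bounded. A subsequence converges in distribution, with $\Gamma$ convergent.

(a) If all the triples are splittings of one model, so is the limit.

(b) If $E\{g_s(Y)q(\mathbf A)[\mathbf w^{\mathrm T}\mathbf B]_j\}\to0$ for all $s$, $\mathbf w$, polynomials $q$ and $1\le j\le\ell$, then the limit satisfies (2).

*Proof.* The sequence is tight. For (a), the tail bound is preserved by Fatou's lemma. For bounded continuous $\phi$, consider

$$E\{Y^j\phi(\mathbf A,\mathbf B)\}=E\{m_j(\mathbf A+\mathbf B)\phi(\mathbf A,\mathbf B)\}.$$

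The left side converges by uniform integrability. The right side converges because $\mathbf A+\mathbf B$ has a fixed distribution, under which $m_j$ is an $L^1$-limit of bounded continuous functions.

For (b), uniform integrability shows that the expectations vanish in the limit. Polynomials are dense in $L^2$ of a normal distribution, so $q(\mathbf A)$ can be replaced by $\exp(\mathrm i\,\mathbf x^{\mathrm T}\mathbf A)$. Uniqueness of Fourier transforms gives $E([\mathbf w^{\mathrm T}\mathbf B]_j\mid Y,\mathbf A)=0$. ∎

### A.2. Proposition 1

Take an $\ell$-concealing splitting with $\ell\ge1$. If $q(\mathbf B)$ has mean 0 and degree at most $\ell$, then

$$E\{m_j(\mathbf A+\mathbf B)q(\mathbf B)\mid\mathbf A\}=E\{Y^jq(\mathbf B)\mid\mathbf A\}=0.$$

So $\Gamma$ hides every $m_j$. Lemma 1 and minimality show that $\Pi\ne0$ and that $\Pi$ hides every $m_j$ to order $\ell$. This proves the statement on eigenvalues and $\ell^*\le\ell_{\mathrm{mom}}$. The inequality $\ell^\circ\le\ell^*$ is immediate.

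The non-zero projections that hide every $m_j$ to order $\ell$ form a compact set. Indeed they are defined by the equations $E[m_j(\mathbf U)q\{(I-\Gamma)\mathbf U\}[\mathbf w^{\mathrm T}\Gamma\mathbf U]_i]=0$, $1\le i\le\ell$, which are continuous in $\Gamma$. These sets decrease with $\ell$. A projection belonging to all of them would make every $m_j$ a function of $(I-\Gamma)\mathbf U$, contrary to minimality. So one of the sets is empty, and $\ell_{\mathrm{mom}}<\infty$.

### A.3. Proposition 2

Put $\mathbf A=\gamma^{\mathrm T}P_{\mathcal V}\mathbf Z$, $\mathbf B=\gamma^{\mathrm T}Q_{\mathcal V}\mathbf Z$, $\mathbf U=\mathbf A+\mathbf B$ and $\Gamma=\gamma^{\mathrm T}Q_{\mathcal V}\gamma$. Then $(\mathbf A,\mathbf B,Y)$ is a splitting. For a fixed polynomial $q$ and $t\ge\deg(q)$,

$$q(\mathbf A)=\sum_{|\alpha|\le t}c_\alpha h_\alpha(\mathbf Z_1),\qquad\sum_\alpha c_\alpha^2=E\{q(\mathbf A)^2\}=O(1). \tag{4}$$

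#### A.3.1. Part (a)

The number $\|\mathbf T_{s\alpha j}\|_F^2$ is the sum of the squared coefficients of $E\{g_s(Y)|\mathbf Z\}$ on $h_\alpha(\mathbf Z_1)h_\beta(\mathbf Z_2)$ with $|\beta|=j$. Bessel's inequality gives $\mathrm{tr}(\mathbf M)\le\sum_s2^{-s}\le1$.

Let $\|\mathbf w\|\le1$, and let $\mathbf v$ be the co-ordinate vector of $Q_{\mathcal V}\gamma\mathbf w$ in $\mathcal V^\perp$. Then $[\mathbf w^{\mathrm T}\mathbf B]_j=\langle\mathbf v^{\otimes j},\mathbf H_j(\mathbf Z_2)\rangle$. By (4) and the Cauchy–Schwarz inequality,

$$\big|E\{g_s(Y)q(\mathbf A)[\mathbf w^{\mathrm T}\mathbf B]_j\}\big|^2\le O(1)\sum_\alpha\|\mathbf v^{\mathrm T}\mathbf T_{s\alpha j}\|^2\le O(1)\,2^s\,\mathrm{tr}(\gamma^{\mathrm T}\mathbf M\gamma)\to0.$$

By lemma 2, every subsequential limit is a splitting that satisfies (2). Since $\ell\ge\ell^*$, it has $\Gamma=0$. Hence $\|Q_{\mathcal V}\gamma\|^2=\|\Gamma\|\to0$.

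In $\mathcal P_p^\circ$, the vector $\mathbf A-(I-\Gamma)\mathbf U$ is linear in $\mathbf Z$ and uncorrelated with $\mathbf U$, so it is independent of $(\mathbf U,Y)$. This passes to the limit, where therefore $Y\perp\!\!\!\perp(\mathbf A,\mathbf B)\mid\mathbf U$. If the limiting $\Gamma$ were non-zero, proposition 1 and (3) would give an $\ell$-concealing splitting whose matrix is a projection. That is impossible when $\ell\ge\ell^\circ$.

#### A.3.2. Part (b)

In each column of $\mathbf K$ we may replace $Y^j$ by $m_j(\gamma^{\mathrm T}\mathbf Z)$. Normal integration by parts along any direction orthogonal to $\gamma$ shows that the column has no component in that direction.

Suppose that the $d$th singular value tends to 0 along a subsequence. Then $\|\mathbf K^{\mathrm T}\gamma\mathbf w\|\to0$ for unit vectors $\mathbf w$, which we may take to converge to some $\mathbf w_0$. By (4),

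$$E\big[m_j(\mathbf U)\{q(\mathbf A)\,\mathbf w^{\mathrm T}\mathbf U-\mathbf w^{\mathrm T}(I-\Gamma)\nabla q(\mathbf A)\}\big]\to0.$$

Since $\Gamma\to0$ and $m_j$ is square integrable, $m_j$ is orthogonal to $q(\mathbf u)\mathbf w_0^{\mathrm T}\mathbf u-\mathbf w_0^{\mathrm T}\nabla q(\mathbf u)$ for every polynomial $q$. In a basis beginning with $\mathbf w_0$, these functions include all Hermite polynomials of positive degree in the first co-ordinate. So no $m_j$ depends on that co-ordinate, contrary to minimality.

### A.4. Theorem 1

Each block has size $n'=np^{-o(1)}\ge p$ for large $p$. The chosen $\ell$ satisfies $\ell^*\le\ell<2a$. All bounds below are uniform over $\mathcal P_p$, and we condition on the blocks already used.

#### A.4.1. The error in $\hat{\mathbf M}$

Tropp (2016), theorem I, shows that independent centred $d_1\times d_2$ matrices $\mathbf S_i$ satisfy

$$\Big(E\Big\|\sum_i\mathbf S_i\Big\|^2\Big)^{1/2}\le C\log(d_1+d_2)\Big\{v^{1/2}+\big(E\max_i\|\mathbf S_i\|^2\big)^{1/2}\Big\},$$

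where $v=\max\{\|\sum E\mathbf S_i\mathbf S_i^{\mathrm T}\|,\|\sum E\mathbf S_i^{\mathrm T}\mathbf S_i\|\}$ and $C$ is absolute.

Fix $s,\alpha,j$. Write $\mathbf G=g_s(Y)h_\alpha(\mathbf Z_1)\mathbf H_j(\mathbf Z_2)$, $\mathbf E=\hat{\mathbf T}-\mathbf T$ and $\mathbf E'=\hat{\mathbf T}'-\mathbf T$. Since $|g_s|\le1$ and $\mathbf Z_1$ is independent of $\mathbf Z_2$, every array $\mathbf C$ satisfies $E\langle\mathbf C,\mathbf G\rangle^2\le\|\mathbf C\|_F^2$. This holds however $Y$ depends on $\mathbf Z$. For a fixed matrix $\mathbf R$ with at most $p^\ell$ columns and unit vectors $\mathbf x,\mathbf y$, it gives

$$E\|\mathbf x^{\mathrm T}\mathbf G\mathbf R\|^2\le\|\mathbf R\|_F^2,\qquad E\|\mathbf G\mathbf R\mathbf y\|^2\le p\|\mathbf R\|^2.$$

Also $\|\mathbf G\mathbf R\|\le\|h_\alpha\mathbf H_j\mathbf R\|_F$. The latter is the length of a vector polynomial of degree at most $t+\ell$ with $L^2$-norm at most $p^{1/2}\|\mathbf R\|_F$. Hypercontractivity with exponent $\log n$ bounds the $L^2$-norm of its maximum over a block by $p^{1/2+o(1)}\|\mathbf R\|_F$. As $n'\ge p$, Tropp's inequality yields

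$$(E\|\mathbf E\mathbf R\|^2)^{1/2}\le p^{o(1)}n^{-1/2}\big(\|\mathbf R\|_F+p^{1/2}\|\mathbf R\|\big). \tag{5}$$

Taking $\mathbf R=I$ bounds $(E\|\mathbf E\|^2)^{1/2}$, and likewise $(E\|\mathbf E'\|^2)^{1/2}$, by $p^{o(1)}n^{-1/2}(p^{(j-1)/2}+p^{1/2})$. If $\mathbf R$ has at most $p$ columns, the right side of (5) is at most $p^{o(1)}(p/n)^{1/2}\|\mathbf R\|$. Apply this with $\mathbf R=\mathbf T^{\mathrm T}$, whose norm is at most 1, and conditionally with $\mathbf R=\mathbf E'^{\mathrm T}$. Since

$$\hat{\mathbf T}\hat{\mathbf T}'^{\mathrm T}-\mathbf T\mathbf T^{\mathrm T}=\mathbf E\mathbf T^{\mathrm T}+\mathbf T\mathbf E'^{\mathrm T}+\mathbf E\mathbf E'^{\mathrm T},$$

summing over the $p^{o(1)}$ indices gives

$$E\|\hat{\mathbf M}-\mathbf M\|\le p^{o(1)}\{(p/n)^{1/2}+p^{\max(1,\ell/2)}/n\}.$$

This is at most a negative power of $p$. So, with probability tending to 1, $\|\hat{\mathbf M}-\mathbf M\|\le1/t$ in all $t$ rounds.

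#### A.4.2. Step 1

Work on this event, and let $P_i$ project on the directions added in round $i$. Since $\mathrm{tr}(\mathbf M)\le1$, the largest eigenvalue of $\hat{\mathbf M}$ is at most 2 and its $(t+1)$th is at most $2/t$. Hence, in the positive semidefinite order,

$$\mathbf M(\mathcal V_{i-1})\le2P_i+(3/t)I.$$

The $P_i$ are mutually orthogonal, so $\sum_i\mathrm{tr}(\gamma^{\mathrm T}P_i\gamma)\le d$. In some round, therefore, $\mathrm{tr}\{\gamma^{\mathrm T}\mathbf M(\mathcal V_{i-1})\gamma\}\le5d/t$.

Proposition 2 holds for arbitrary sequences, so its conclusions are uniform. Part (a) gives non-random $\epsilon_p\to0$ with $\|Q_{\mathcal V_t}\gamma\|\le\|Q_{\mathcal V_{i-1}}\gamma\|\le\epsilon_p$. Part (b) then gives a $c>0$ such that, for large $p$, the matrix $\mathbf K=\mathbf K(\mathcal V_t)$ has span $\mathcal S(\gamma)$ and $d$th singular value at least $c$.

#### A.4.3. Step 2

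The vector polynomial $h_\alpha\mathbf Z-\nabla h_\alpha$ has squared $L^2$-norm $p+|\alpha|$. Let $\boldsymbol\xi$ be its product with $Y^j$, and define $r$ by $1/r=1/2+1/\log n$. Hölder's inequality, the tail bound in (1) and hypercontractivity give $(E\|\boldsymbol\xi\|^r)^{1/r}\le p^{1/2+o(1)}$. By symmetrization,

$$E\Big\|\sum_{i\le n'}(\boldsymbol\xi_i-E\boldsymbol\xi)\Big\|^r\le2^rE\Big(\sum_{i\le n'}\|\boldsymbol\xi_i\|^2\Big)^{r/2}\le2^rn'E\|\boldsymbol\xi\|^r.$$

Summing over columns, $E\|\hat{\mathbf K}-\mathbf K\|\le p^{o(1)}(p/n)^{1/2}$. Thus, with probability tending to 1, exactly $d$ singular values of $\hat{\mathbf K}$ exceed $1/t$, and they exceed $c/2$. Since $Q_\gamma\mathbf K=0$,

$$\|P_{\hat{\mathcal S}}-P_\gamma\|=\|Q_\gamma P_{\hat{\mathcal S}}\|\le2\|\hat{\mathbf K}-\mathbf K\|/c.$$

Markov's inequality finishes the proof. The argument for $\mathcal P_p^\circ$ is the same, with $\ell\ge\ell^\circ$.

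### A.5. Theorem 2

Subspaces of different dimensions are at distance 1, so we may assume that $\dim(\hat{\mathcal S})=d$.

#### A.5.1. Part (a)

Let $\gamma$ be uniformly distributed, with first column $\gamma_1$. Generate $Y$ from $\gamma^{\mathrm T}\mathbf Z$ by a fixed conditional distribution allowed by the model. Let $Q$ project on the orthogonal complement of the observed predictor vectors. These vectors are independent of $\gamma$, so $E\|(I-Q)\gamma_1\|^2=n/p$. Given the data, $Q\gamma_1$ is spherically distributed in the range of $Q$. Hence

$$E\|P_{\hat{\mathcal S}}\gamma_1\|^2\le2n/p+2d/(p-n)\to0,$$

whereas $P_\gamma\gamma_1=\gamma_1$.

#### A.5.2. The least favourable family

Put $\ell=\ell^*$ and take an $(\ell-1)$-concealing splitting. If $\ell=1$, any splitting with $\Gamma=I$ will do. Write $\mathbf A=\mathbf C_1\mathbf X$ and $\mathbf B=\mathbf C_2\mathbf W$, where $\mathbf C_1,\mathbf C_2$ have full column rank and $\mathbf X,\mathbf W$ are standard normal. Let $r=\dim(\mathbf W)\ge1$ and $p'=p-\dim(\mathbf X)$.

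For a $p'\times r$ orthonormal frame $\eta$, let $\mathbb P_\eta$ be the distribution of $(\mathbf Z,Y)$ with

$$\mathbf Z=(\mathbf X,\mathbf Z'),\qquad\mathbf Z'=\eta\mathbf W+Q_\eta\mathbf N,$$

where $\mathbf N$ is an independent standard normal vector. It belongs to $\mathcal P_p$, with $\gamma^{\mathrm T}=(\mathbf C_1,\mathbf C_2\eta^{\mathrm T})$. If $\Gamma$ is a projection it belongs to $\mathcal P_p^\circ$, so the proof also covers $\ell^\circ$.

Under $\mathbb P_0$, let $(\mathbf X,Y)$ keep its distribution and let $\mathbf Z'$ be standard normal and independent of it. The co-ordinate subspace in (c) is that of $\mathbf X$.

The distribution $\mathbb P_\eta$ may be singular with respect to $\mathbb P_0$. We first replace $\mathbf W$ in $\mathbf Z'$ by $\theta\mathbf W+(1-\theta^2)^{1/2}\mathbf W'$, where $0<\theta<1$ and $\mathbf W'$ is independent standard normal. By Mehler's formula, the density relative to $\mathbb P_0$ is then

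$$L_\eta=\sum_\alpha\theta^{|\alpha|}\zeta_\alpha(\mathbf X,Y)\,h_\alpha(\eta^{\mathrm T}\mathbf Z'),\qquad\zeta_\alpha=E\{h_\alpha(\mathbf W)\mid\mathbf X,Y\}.$$

In any orthonormal co-ordinates for $\mathbf W$, we have $E(\zeta_\alpha^2)\le1$, and $\zeta_\alpha=0$ for $1\le|\alpha|<\ell$.

Put $\kappa(\eta,\eta')=E_{\mathbb P_0}(L_\eta L_{\eta'})-1$. Choose co-ordinates in the two expansions so that $\eta^{\mathrm T}\eta'$ is diagonal, with entries $\rho_i\ge0$. Then

$$|\kappa|\le\sum_{|\alpha|\ge\ell}\rho^\alpha\le2^r\Big(\sum_i\rho_i\Big)^\ell\Lambda^{-1},\qquad\Lambda=\prod_i(1-\rho_i^2).$$

Let $\eta,\eta'$ be independent and uniform. Each entry of $\eta^{\mathrm T}\eta'$ is a co-ordinate of a uniform unit vector, so $\sum\rho_i$ has $L^s$-norm at most $C(s/p)^{1/2}$ for all $s\ge1$.

The variable $\Lambda$ has Wilks's distribution. It is a product of $r$ independent beta variables with parameters $u_i=(p'-r-i+1)/2$ and $r/2$ (Muirhead, 1982). Their moments of order $-x$ are $\mathrm B(u_i-x,r/2)/\mathrm B(u_i,r/2)$, which are bounded for $x\le2p^{1/2}$ and large $p$. By the Cauchy–Schwarz inequality,

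$$(E|\kappa|^s)^{1/s}\le C(s/p)^{\ell/2},\qquad1\le s\le p^{1/2}, \tag{6}$$

with $C$ free of $\theta$. This has two consequences.

(i) If a set $\mathcal G$ of frames has probability at least $\exp(-D)$, then the average of $\mathbb P_\eta$ over $\mathcal G$ has $\chi^2$-divergence from $\mathbb P_0$ at most $\mathrm e^2C(D/p)^{\ell/2}$. Indeed the divergence is the average of $\kappa$ over $\mathcal G\times\mathcal G$, and Hölder's inequality applies with exponent $D$.

(ii) For integers $1\le s\le D$, the signed measure $E_\eta(\mathbb P_\eta-\mathbb P_0)^{\otimes s}$ has a density relative to $\mathbb P_0^{\otimes s}$ with squared $L^2$-norm at most $\{C(s/p)^{\ell/2}\}^s$. Indeed the squared norm is $E(\kappa^s)$.

These were derived for $\theta<1$. As $\theta\to1$ the measures converge weakly, and their densities have weak $L^2$-limits along a subsequence. So (i) and (ii) hold for the original $\mathbb P_\eta$. Finally, the choice of $D$ gives $n(D/p)^{\ell/2}\to0$.

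#### A.5.3. Part (b)

For a query $\phi$, let $\pi_0$ and $\pi$ be its means under $\mathbb P_0$ and $\mathbb P_\eta$, and let $\Delta=\pi-\pi_0$. If $\pi_0$ is not a valid answer under $\mathbb P_\eta$, then

$$\pi_0(1-\pi_0)\le\pi(1-\pi)+|\Delta|<2n\Delta^2.$$

Let $\mathcal G$ be the set of frames for which this inequality holds with a given sign of $\Delta$. Suppose that $\mathcal G$ has probability at least $\exp(-D)$. By (i) and the Cauchy–Schwarz inequality, the average of $|\Delta|$ over $\mathcal G$ is at most $\{\pi_0(1-\pi_0)/2n\}^{1/2}$ for large $p$. This is a contradiction.

Now fix any randomization used by the estimator, and answer $\pi_0$ whenever that is valid. Outside a set of frames of probability at most $2\exp(-D/2)$, every answer is $\pi_0$. The output is then a subspace $\mathcal S_0$ that does not depend on $\eta$.

Take a unit vector $\mathbf w$ with $\|\mathbf C_2\mathbf w\|=\|\mathbf C_2\|$, and put $\mathbf v=(0,\eta\mathbf w)$. Then $\|P_\gamma\mathbf v\|=\|\mathbf C_2\|$, whereas $E\|P_{\mathcal S_0}\mathbf v\|^2\le d/p'$. The claim follows with $c=\|\mathbf C_2\|/2$.

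#### A.5.4. Part (c)

Write the Hoeffding decomposition under $\mathbb P_0$ as $F=\sum_{|I|\le D}F_I$. For $I\ne\emptyset$, the component $F_I$ integrates to 0 in each argument. Its mean under the mixture is therefore its integral against the signed measure in (ii) with $s=|I|$. The components are orthogonal, so

$$|E_\eta E_{\mathbb P_\eta}F-E_{\mathbb P_0}F|^2\le\mathrm{var}_{\mathbb P_0}(F)\sum_{1\le s\le D}\{Cn(D/p)^{\ell/2}\}^s.$$

The sum tends to 0.

### A.6. Proposition 3

#### A.6.1. Part (a)

The response $f(\mathbf U)+\sigma N$ belongs to the model, and it satisfies (2) whenever $f(\mathbf U)$ does. So $\ell_{\mathrm{gen}}\le\ell^\circ$ for every $\sigma$.

Suppose that $\ell_{\mathrm{gen}}$-concealing splittings exist along a sequence $\sigma\to0$. They have $E\{Y-f(\mathbf U)\}^2\le4\sigma^2$, by the tail bound if $k=1$ and by the second moment if $k\ge2$. Lemma 2 gives a limit that satisfies (2) and has $Y=f(\mathbf U)$. By proposition 1, the limiting $\Gamma$ has an eigenvalue 1. Now (3) contradicts the definition of $\ell_{\mathrm{gen}}$.

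#### A.6.2. Part (b)

Let $x_0,\ldots,x_k$ be the nodes of the Gauss quadrature rule for $N(0,1)$, with Lagrange polynomials $\Lambda_i$. Its weights $E\Lambda_i(N)$ are positive, and it is exact to degree $2k+1$. Define

$$\Pr(Y=\sigma x_i\mid\mathbf U=\mathbf u)=E[\Lambda_i\{N+f(\mathbf u)/\sigma\}].$$

These numbers sum to 1 and reproduce $m_1,\ldots,m_k$. As $\sigma\to\infty$ they tend uniformly to the weights, so they are eventually positive. Also $E(Y^{2k})/\sigma^{2k}\to E(N^{2k})$, whereas $b\ge(2\sigma)^{2k}E(N^{2k})$. So the tail bound eventually holds.

Each probability is a linear combination of $1,m_1,\ldots,m_k$. A non-zero projection that hides the $m_j$ to order $\ell_{\mathrm{mom}}-1$ therefore gives a concealing splitting of that order. Thus $\ell^\circ\ge\ell_{\mathrm{mom}}$, and proposition 1 completes the proof.

### A.7. Proposition 4

By proposition 1 only $\Gamma=1$ need be considered. Let $b_\ell$ be the infimum of $E(Y^2)$ subject to $E(Y|U)=f(U)$ and $E\{h_j(U)|Y\}=0$ for $1\le j\le\ell$. By lemma 2 it is attained when it is finite. For such a $Y$ and $q\ge0$,

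$$E(Y^2)E\{q(U)\}=E\{Y^2q(U)\}\ge E\{f(U)^2q(U)\}.$$

This is the lower bound.

For the upper bound, assume that $E\{f^2(1+|U|^\ell)\}$ is finite and scale it to be 1. Constants now depend only on $\ell$. Let $\mathcal C=\{|f|\le K\}$, whose complement has probability at most $K^{-2}$. For large $K$ the Gram matrix of $h_1,\ldots,h_\ell$ on $\mathcal C\cap[-1,1]$ has a bounded inverse. So there are functions $\phi_i$ supported on that set, with $|\phi_i|\le C_0$ and $E(\phi_ih_j)=\delta_{ij}$ for $1\le i,j\le\ell$. Here $C_0$ does not depend on $K$. Define measures

$$\nu_i(\mathrm dy)=E\{h_i(U);\ U\notin\mathcal C,\ f(U)\in\mathrm dy\},\qquad\nu=\sum_{i=1}^\ell|\nu_i|.$$

Then $\int|y|^j\,\mathrm d\nu\le CK^{j-2}$ for $j=0,1,2$. The function $w=1_{\mathcal C}+\sum_i\nu_i(\mathbb R)\phi_i$ vanishes off $\mathcal C$ and is orthogonal to $h_1,\ldots,h_\ell$. For large $K$ it lies between $\frac12$ and 2 on $\mathcal C$.

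For $u\notin\mathcal C$, let $\mu_u$ be the unit mass at $f(u)$. For $u\in\mathcal C$, let

$$\mu_u=2C_0w(u)\nu-\sum_i\phi_i(u)\nu_i.$$

These measures are non-negative, and $E\{h_j(U)\mu_U\}=\nu_j-\nu_j=0$ for $1\le j\le\ell$.

Consider the missing mass $r_0(u)=1-\mu_u(\mathbb R)$ and the missing mean $r_1(u)=f(u)-\int y\,\mathrm d\mu_u$. Both vanish off $\mathcal C$. Both are orthogonal to $h_1,\ldots,h_\ell$, the second because $\ell<\ell_{\mathrm{mom}}$. Fix $K$ so large that $r_0\ge\frac12$ and $|r_1|\le2K$ on $\mathcal C$.

Add to $\mu_u$ the non-negative masses $\{r_0(u)\pm r_1(u)/(4K)\}/2$ at $\pm4K$. The result is a conditional distribution with mean $f$ that satisfies (2). Its second moment is at most $C+16K^2$.

### A.8. Theorem 3

#### A.8.1. The mean function

Let the signs $(\xi_1,\xi_2)$ be functions of $u_2$ that realize

$$\pi_{xy}=\tfrac14(1+cx\psi_{L+1}+cy\psi_1),\qquad x,y=\pm1.$$

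Thus, for $0\le j\le L+1$,

$$E[h_j(U_2)1\{(\xi_1,\xi_2)=(x,y)\}]=\tfrac14(\delta_{j0}+cx\,\delta_{j,L+1}+cy\,\delta_{j1}). \tag{7}$$

For small $\tau>0$, cut the line into intervals of length $\tau^2$. Divide each interval into four pieces labelled $(x,y)$, whose lengths are the integrals of $(1+x\tanh u)/4$ over that interval. Let $(\chi_1,\chi_2)$ be the label of $u_1$. Then

$$1\{(\chi_1,\chi_2)=(x,y)\}-(1+x\tanh u_1)/4\quad\text{has a primitive bounded by }\tau^2. \tag{8}$$

Let $J$ be a bijection from $\{-1,1\}^2$ to $\{1,2,3,4\}$. Define

$$m_1=f=\xi_1\,J(\chi_1,\chi_2\xi_2),\qquad b=E(f^2)+s^2,$$

where $0<4s<\min\{c,E(U_1\tanh U_1)/2\}$. We shall choose $\tau$ last.

#### A.8.2. The order $\ell^\circ$

Any $Y$ in the model has $E(Y-f)^2\le s^2$. Rounding $Y$ to the nearest of $\pm1,\ldots,\pm4$ therefore recovers $\chi_1$ and $\chi_2\xi_2$, except with probability at most $4s^2$. By (8) and (7),

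$$E(U_1\chi_1)=E(U_1\tanh U_1)+O(\tau^2),\qquad E\{U_2\chi_2\cdot(\chi_2\xi_2)\}=c.$$

Replacing $\chi_1$ and $\chi_2\xi_2$ by their values recovered from $Y$ changes each expectation by at most $4s$. For small $\tau$ it follows that $E(U_1|Y)\ne0$ and $E(U_2|Y,U_1)\ne0$. So neither $\Gamma=I$ nor a co-ordinate projection is 1-concealing.

Any other non-zero projection is $\mathbf w\mathbf w^{\mathrm T}$, where $\mathbf v,\mathbf w$ are orthonormal and $v_2w_2\ne0$. By (7), $E\{fh_j(U_2)|U_1\}$ is 0 for $j\le L$ and is positive for $j=L+1$. The Hermite component of $f$ of total degree $L+1$ is thus $\beta h_{L+1}(u_2)$ with $\beta>0$. Hence

$$E\{Y\,h_L(\mathbf v^{\mathrm T}\mathbf U)\,\mathbf w^{\mathrm T}\mathbf U\}=\beta(L+1)^{1/2}v_2^Lw_2\ne0,$$

and this projection is not 1-concealing either. Applied to $Y=f$, the argument shows that the model is minimal. We conclude that $\ell^\circ=1$.

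#### A.8.3. The order $\ell^*$

Take $\Gamma=\mathrm{diag}(\tau^2,1)$, so that $U_1=A_1+\tau W_1$ and $U_2=W_2$. Let $j=J(x,z)$ and $1\le|\alpha|\le L$. By (7),

$$\Delta_{j\alpha}(A_1):=E\{1(f=\pm j)\,h_\alpha(\mathbf W)\mid A_1\}
=\tfrac14E\{h_{\alpha_1}(W_1)1(\chi_1=x)(\delta_{\alpha_2,0}+cz\chi_2\delta_{\alpha_2,1})\mid A_1\}.$$

This is the same for both signs, and $\sum_j\Delta_{j\alpha}=0$.

By (8) and integration by parts, we may replace $1(\chi_1=x)$ by $\{1+x\tanh(A_1+\tau W_1)\}/2$, and $1(\chi_1=x)\chi_2$ by 0. The error is $O(\tau)$, uniformly in $A_1$. The remaining term has $\alpha_2=0$ and hence $\alpha_1\ge1$. It is also $O(\tau)$, because $h_{\alpha_1}$ has mean 0 and $\tanh$ is Lipschitz. Thus $\sup|\Delta_{j\alpha}|=O(\tau)$.

Fix $0<\epsilon\le\frac12$. Given $(A_1,\mathbf W)$, let the distribution of $(1-\epsilon)Y$ put mass $1-\epsilon$ at $f$, and an additional mass

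$$\frac\epsilon8-(1-\epsilon)\sum_{1\le|\alpha|\le L}\Delta_{j\alpha}(A_1)\,\psi_{\alpha_1}(W_1)\,\psi_{\alpha_2}(W_2)$$

at each of $j$ and $-j$, for $j=1,\ldots,4$. The additional masses sum to $\epsilon$, and they are non-negative when $\tau$ is small. They are symmetric, so $E(Y|A_1,\mathbf W)=f$. Also $E(Y^2)\le E(f^2)+C\epsilon$ for an absolute constant $C$. Choose $\epsilon$ with $C\epsilon\le s^2$, and then choose $\tau$. We have a splitting.

For each value $y=\pm j/(1-\epsilon)$ and $1\le|\alpha|\le L$,

$$E\{1(Y=y)\,h_\alpha(\mathbf W)\mid A_1\}=(1-\epsilon)\Delta_{j\alpha}-(1-\epsilon)\Delta_{j\alpha}=0.$$

So the splitting is $L$-concealing and $\ell^*>L$. When it is embedded as in Appendix A.5.2, the response depends on the predictors only through $(A_1,W_1,W_2)$. The central subspace therefore has dimension at most 3.
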